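\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\vxi}{\underline{\xi}}
\newcommand{\veta}{\underline{\eta}}
\newcommand{\vth}{\underline{\theta}}
\newcommand{\vzeta}{\underline{\zeta}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
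\newcommand{\mW}{\mathbf{W}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document} \sloppy

\title{Random Linear Network Coding for Arbitrary Groupcast Sessions: The Worst-Case Loss Is Depth Plus One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study groupcast sessions over directed acyclic networks whose relays code linearly without knowing the demands, while the terminals know the coding coefficients. Let $\Delta$ be the largest number of coding nodes on a source-destination path. We show that random relays, combined with precoding at the sources, approach a fraction $1/(\Delta+1)$ of the linear coding capacity region in the same field characteristic, given long enough packets and blocks and a large enough field. This holds for every topology, all demands and all mincut values. The fraction is optimal: on $k$-ary FFT networks, no linear relay operations chosen independently of the demands guarantee more than $(1+\Delta/k)/(\Delta+1)$, even with nonlinear codes at the terminals. We also consider $K$ unicast sessions mixed by scalar random coding through $r$ shared links, $2\le r<K$. There, linear precoding approaches the upper bound $\min(1/2,r/K)$ on the common rate if and only if $\min(r,K-r)^2\le K$.
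\end{abstract}

\section{Introduction}
For a single multicast session, \emph{linear network coding} (LNC) achieves capacity even when every relay picks its coefficients at random \cite{kotter,ho}. With several sessions, random mixing creates interference, and finding coefficients that avoid it is NP-hard \cite{lehman}. \emph{Precoding-based network alignment} (PBNA) keeps the relays random and leaves the interference to the sources and destinations \cite{das10,meng}. The interior of the network then needs no reconfiguration when the demands change.

The basic question about this architecture is how much rate it gives up. The network makes its transfer functions algebraically dependent, and alignment can fail because of these dependencies. Existing guarantees therefore carry conditions on the transfer functions. Das, Banerjee and Vishwanath \cite{dbv} gave such guarantees for groupcast sessions with mincuts at most one, and asked for stronger guarantees and for arbitrary mincuts. In this paper, we compare PBNA with the best linear code on the same network, and determine the worst-case loss exactly in terms of one topological parameter.

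\textbf{Related Work:} The alignment scheme of Cadambe and Jafar \cite{cj} was brought to wired networks in \cite{das10}. For three unicast sessions with unit mincuts, its feasibility is characterized in \cite{meng,han}. When each destination wants $L$ sources, \cite{dbv} obtains rate $1/(L+1)$ for acyclic interference graphs, and rate $1/(L+d+1)$ when deleting at most $d$ edges per destination removes all cycles. Both results require certain determinants not to vanish. Outer codes for a given linear network code are studied in \cite{kmrs}. Comparing one fixed strategy with the optimum for each demand is the viewpoint of oblivious routing \cite{racke}, although a router, unlike a fixed linear relay, sees the destination of each packet. Sufficient conditions for rate $1/2$ on wireless channels with a low-rank transfer matrix are examined in \cite{rkjy}. We know of no earlier guarantee for PBNA, beyond time sharing, that applies to all networks.

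Our achievability proof combines three known ideas: matching channel states, as in ergodic alignment \cite{ngjv,jap}; interpolating along a random line or curve \cite{bf,fy}; and the monomial signal spaces of \cite{cj}. Our converse uses the principal partition of a submodular function \cite{fujishige}, which on subspaces is a Harder--Narasimhan filtration \cite{hn}.

\textbf{Main Results:} Let $\Delta$ be the largest number of coding nodes on a source-destination path. We fix the field characteristic and assume that the terminals know the coefficients of the whole block. All achievability statements are asymptotic in block length and field size.
\begin{itemize}
\item With long enough packets, random LNC with precoding achieves $1/(\Delta+1)$ of the linear coding capacity region of every acyclic network. One draw of the coefficients serves all demands (Theorem \ref{thm:main}).
\item No larger fraction can be guaranteed at depth $\Delta$ by linear relays that do not know the demands. This remains true if the relays know the topology, coordinate and code across time, and the terminals use nonlinear codes (Theorem \ref{thm:converse}).
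\item For $K$ unicast sessions mixed by scalar random coding through $r$ links, $2\le r<K$, we determine exactly when linear precoding meets the bound $\min(1/2,r/K)$. In particular, the sum rate reaches the full mincut $r$ if and only if $K\ge r^2$ (Theorem \ref{thm:core}).
\end{itemize}
These are results about rates. The block lengths can be very large, and the precoders of Theorem \ref{thm:main} are built from a good linear code, which we do not show how to find efficiently.

Section \ref{sec:model} gives the model. Sections \ref{sec:ach}, \ref{sec:conv} and \ref{sec:core} prove the three results in turn, and Section \ref{sec:conclusion} concludes.

\section{System Model and Preliminaries}\label{sec:model}
{\em Notation:} We fix a prime $p$. All fields have characteristic $p$, and $q$ ranges over the powers of $p$. Varieties are taken over the algebraic closure of $\bF_p$. Entropies use logarithms to base $q$.

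\textbf{System Model:} The network $\cG$ is a directed acyclic graph with noiseless unit-capacity links; parallel links are allowed. The sources $S_1,\ldots,S_K$ have no incoming links and hold independent messages. The destinations $D_1,\ldots,D_M$ have no outgoing links. Destination $D_i$ wants the messages of an arbitrary set $\cA_i$ of sources. A source wanted by nobody has rate zero.

In one transmission, every link carries a packet of $g$ symbols from $\bF_q$; scalar LNC is the case $g=1$. A relay with at least two incoming links is a \emph{coding node}. For each outgoing link, it multiplies every incoming packet by a $g\times g$ matrix and adds the results. A relay with one incoming link copies its packet. This loses nothing, since any linear map it might apply can be postponed to the next coding node or destination.

Let $\vxi=(\xi_1,\ldots,\xi_s)$ list the entries of all the coding matrices. If $\vx_j$ collects the symbols sent by $S_j$, and $\vy_i$ those received by $D_i$, then
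\begin{equation}\label{eq:io}
\vy_i=\sum_{j=1}^K\mM_{ij}(\vxi)\,\vx_j ,
\end{equation}
where the entries of $\mM_{ij}$ lie in $\bF_p[\vxi]$.

\textbf{Interference Alignment:} An $(n;a_1,\ldots,a_K)$ \emph{scheme} over a field $\Omega$ consists of assignments $\vxi^{(1)},\ldots,\vxi^{(n)}\in\Omega^s$ and precoding matrices $\mV_j^{(t)}$. Source $S_j$ has a message $\vz_j\in\Omega^{a_j}$ and sends $\mV_j^{(t)}\vz_j$ in transmission $t$. We require that
\[
\vy_i^{(t)}=\sum_{j=1}^K\mM_{ij}(\vxi^{(t)})\mV_j^{(t)}\vz_j,\qquad t=1,\ldots,n,
\]
determine $\vz_j$ whenever $S_j\in\cA_i$. Decoding can then be done by matrices over $\Omega$. The rate of $S_j$ is $a_j/(ng)$.

A vector linear network code is a scheme with $n=1$ over a finite field. The \emph{linear coding capacity region} $\cR_{\rm lin}$ is the closure of the rate vectors of these codes, over all $g$ and $q$.

Now fix $g$ and draw $\vxi^{(1)},\ldots,\vxi^{(n)}$ independently and uniformly from $\bF_q^s$. Call $(n;a_1,\ldots,a_K)$ \emph{feasible} if, with probability tending to one as $q\to\infty$, some precoding matrices complete these assignments to a scheme over $\bF_q$. The \emph{PBNA region} $\cR_g$ is the closure of the rate vectors of feasible parameters.

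\textbf{Coding Depth:} The \emph{depth} $\Delta$ of $\cG$ is the largest number of coding nodes on a path from a source to a destination. It does not depend on the demands. Every entry of every $\mM_{ij}(\vxi)$ has total degree at most $\Delta$.

\section{Results for Achievable Rates}\label{sec:ach}
We first show that the assignments may be correlated across transmissions at no cost. Call a scheme \emph{generic} if, for each $t$ separately, the $s$ entries of $\vxi^{(t)}$ are algebraically independent over $\bF_p$. Any relations between different transmissions are allowed.

\begin{thm}\label{thm:generic}
For every network and all demands, $\cR_g$ is the closure of the rate vectors of generic schemes with packet length $g$.
\end{thm}
\begin{proof}
Fix feasible parameters. The assignments, precoders and decoders that form a scheme make up an algebraic set. If its projection to the assignments were not dense, it would lie in a hypersurface, and the Schwartz--Zippel lemma would contradict feasibility. So some irreducible component projects dominantly. The function field of that component carries a generic scheme.

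Conversely, take a generic $(n;a_1,\ldots,a_K)$ scheme over $\Omega$, and let $\epsilon>0$. Let $P_m\subset\Omega$ be the $\bF_p$-span of all products of at most $m$ entries of the $\vxi^{(t)}$ and $\mV_j^{(t)}$. Its dimension is positive and polynomially bounded in $m$. Hence, for some $m$, the spaces $P=P_m$ and $Q=P_{m+\Delta+1}$ satisfy
\[
\dim Q\le(1+\epsilon)\dim P .
\]
Restrict each message to $P^{a_j}$. For every coordinate of $\vx_j$ or $\vy_i$, the sequence of its $n$ values now lies in $Q^n$. This is an $\bF_p$-space of dimension $N=n\dim Q$.

Since the scheme is generic, $\Omega^n$ is a vector space over $F=\bF_p(\vxi)$, where $f\in F$ multiplies coordinate $t$ by $f(\vxi^{(t)})$. The transmitted and received sequences satisfy \eqref{eq:io} in this vector space. Choose an $F$-basis of the $F$-span of $Q^n$, and map its members to distinct new indeterminates $\vth$. This defines an injective $F$-linear map $\iota$ from that span to $\bF_p(\vxi,\vth)$.

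Let $\phi_1,\ldots,\phi_N$ be an $\bF_p$-basis of $\iota(Q^n)$. Take $N$ independent copies $(\veta^{(l)},\vth^{(l)})$ of the indeterminates $(\vxi,\vth)$, and let $\Omega'$ be the field they generate. The matrix
\[
\Phi=\big[\phi_b(\veta^{(l)},\vth^{(l)})\big]_{l,b=1}^N
\]
is nonsingular. To see this, expand along the last row. By induction some cofactor is nonzero, and the entries of that row remain linearly independent after the other indeterminates are adjoined.

We build a scheme over $\Omega'$ with assignments $\veta^{(1)},\ldots,\veta^{(N)}$. The precoder of $S_j$ has one column for each member of an $\bF_p$-basis of $P^{a_j}$. To get this column in transmission $l$, encode the basis member by the old scheme, apply $\iota$ to each transmitted sequence, and substitute $(\veta^{(l)},\vth^{(l)})$. As $\iota$ is $F$-linear, the new received signals arise from the old received sequences in the same way.

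Thus the new end-to-end matrix for $D_i$ is the $\bF_p$-matrix of the old, restricted end-to-end map, multiplied on the left by a block diagonal matrix with blocks $\Phi$. Its kernel is the $\Omega'$-span of the old kernel, so $D_i$ can still decode. The new rates are
\[
\frac{a_j\dim P}{Ng}\ \ge\ \frac{a_j}{(1+\epsilon)ng}.
\]
The new precoders and decoders are rational functions of the $\veta^{(l)}$ and $\vth^{(l)}$. When we substitute independent uniform elements of $\bF_q$, a denominator vanishes with probability $O(1/q)$. The new parameters are therefore feasible.
\end{proof}

A designed code uses one special assignment, which random relays almost never draw. However, a generic line through that assignment consists otherwise of generic assignments. The destinations can interpolate along the line to learn what the designed code would have delivered.

\begin{lem}\label{lem:curve}
Suppose that in some $(n;a_1,\ldots,a_K)$ scheme every source sends the same signal in all transmissions. Then there is a generic $(n\Delta+1;a_1,\ldots,a_K)$ scheme with the same packet length.
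\end{lem}
\begin{proof}
Enlarge the field $\Omega$ so that it is infinite, and pick distinct $\sigma_1,\ldots,\sigma_n\in\Omega$. Let $\vxi_0(\tau)$ be a vector of polynomials of degree less than $n$ with $\vxi_0(\sigma_t)=\vxi^{(t)}$. With a vector $\vzeta$ of $s$ new indeterminates, put
\[
\vxi(\tau)=\vxi_0(\tau)+\vzeta\prod_{t=1}^n(\tau-\sigma_t).
\]
Use the assignments $\vxi(\tau)$ for $n\Delta+1$ distinct values $\tau\in\Omega\setminus\{\sigma_1,\ldots,\sigma_n\}$. Each has algebraically independent entries. Let the sources repeat their signals. The vector received by $D_i$ is a polynomial in $\tau$ of degree at most $n\Delta$. So $D_i$ can compute its values at $\sigma_1,\ldots,\sigma_n$ and decode as in the given scheme.
\end{proof}

This yields the main achievability result.

\begin{thm}\label{thm:main}
Let $\cG$ have depth $\Delta$. If a linear network code with packet length $g$ has rate vector $R$, then $R/(\Delta+1)\in\cR_g$.

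Moreover, for every $\epsilon>0$ there are $g$ and $n$ such that, with probability tending to one as $q\to\infty$, $n$ independent uniform assignments have the following property. For all demands and every $R$ in the corresponding region $\cR_{\rm lin}$, some precoding matrices give each $S_j$ a rate of at least
\[
\frac{R_j}{\Delta+1}-\epsilon .
\]
\end{thm}
\begin{proof}
The first claim follows from Lemma \ref{lem:curve} with $n=1$ and Theorem \ref{thm:generic}.

For the second, there are finitely many choices of demands, and each region $\cR_{\rm lin}$ is bounded. So finitely many codes approximate all the vectors $R$ to within $\epsilon/2$ in each coordinate. By taking direct sums of each code with itself, we may assume that they share a packet length $g$. The first claim gives feasible parameters for each code, at a further loss of at most $\epsilon/2$. Take $n$ to be a common multiple of their block lengths, concatenate blocks, and apply the union bound.
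\end{proof}

The schemes of \cite{dbv} deliver one symbol per source in several transmissions. For schemes of that form the loss is smaller.

\begin{thm}\label{thm:single}
Let $g=1$. If a network of depth $\Delta$ has an $(n;1,\ldots,1)$ scheme, with any assignments, then PBNA achieves rate $1/(n\Delta+1)$ per source. For all $n,\Delta\ge1$ there is such a network on which PBNA achieves no larger common rate.
\end{thm}
\begin{proof}
Each source sends scalar multiples of its one symbol. Postpone these scalars to the next coding node or destination. The sources then send the same signals throughout, so Lemma \ref{lem:curve} and Theorem \ref{thm:generic} apply.

For tightness, take a path of $\Delta$ coding nodes. One source feeds the start of the path, and $n$ further sources feed each coding node. The signal of the first source is copied to a destination that wants it. The single output of each coding node is copied to a destination that wants the $n$ sources of that node. Routing gives an $(n;1,\ldots,1)$ scheme.

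In a generic scheme, all coefficients are nonzero. The last destination can decode its own sources, subtract them, and recover the signal of the previous destination. Continuing in this way, it decodes all $n\Delta+1$ sources from one link. Their rates therefore sum to at most one.
\end{proof}

Thus, if designed scalar relays can deliver one symbol from each of the $L$ wanted sources to every destination in $L$ transmissions, random relays achieve rate $1/(L\Delta+1)$. At depth one this is the rate $1/(L+1)$ of \cite{dbv}, whatever the interference graph.

\section{Results for Converse Bounds}\label{sec:conv}
On the path above, the relays could avoid the loss by discarding their upstream input. One may therefore hope that a better fixed strategy, perhaps with sparse or low-rank coding matrices, improves on Theorem \ref{thm:main}. We show that none does in the worst case.

The \emph{$k$-ary FFT network} of depth $\Delta$ has links at levels $0,\ldots,\Delta$. The links of each level are labeled by $\{1,\ldots,k\}^\Delta$. Level-$0$ links leave distinct sources, and level-$\Delta$ links enter distinct destinations. For $1\le l\le\Delta$, there is one coding node for each set of $k$ labels that differ only in digit $l$. Its inputs are the level-$(l-1)$ links with these labels, and its outputs are the level-$l$ links with these labels. A level-$l$ link is reached exactly by the sources whose labels agree with its own after digit $l$. Hence \emph{the inputs of a node depend on disjoint sets of sources}.

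A \emph{setting} $\omega$ joins the inputs of every node bijectively to its outputs. It defines $k^\Delta$ link-disjoint paths, whose endpoints we take as unicast demands. For each $\omega$, routing gives every session rate one.

Several transmissions can be viewed as one transmission with longer packets. So it suffices to treat one transmission with arbitrary $g$.

\begin{thm}\label{thm:converse}
Fix any $q$, $g$ and coding matrices in the $k$-ary FFT network of depth $\Delta$, where $k\ge2$. For each setting $\omega$, let the sources encode independent messages by arbitrary functions, which may depend on $\omega$ and on the coding matrices. Then the mutual information between a message and the packet at its destination, averaged over all sessions and settings, is at most
\[
g\cdot\frac{1+\Delta/k}{\Delta+1}.
\]
\end{thm}

By Fano's inequality, a common rate $R$ with error probability at most $\epsilon$ for every $\omega$ satisfies
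\[
(1-\epsilon)R\le\frac{1+\Delta/k}{\Delta+1}+\frac{h(\epsilon)}{g},
\]
where $h$ is the binary entropy function. Averaging gives the same bound for random coding matrices with any distribution independent of $\omega$. Letting $k\to\infty$ shows that the fraction $1/(\Delta+1)$ is optimal.

If all coding matrices are invertible, the argument is short. A link must carry its own message on top of the whole entropy of another input, so entropy grows by one message per level. Singular matrices can discard interference. To handle them, we sort the linear functionals on each link by how much entropy they carry, and show that no coding matrix can reduce this load by much.

Let $E$ be the space of linear functionals on $\bF_q^g$. Call a real function $f$ on the subspaces of $E$ \emph{admissible} if $f(0)=0$ and
\begin{gather*}
f(A+B)+f(A\cap B)\le f(A)+f(B),\\
0\le f(A)-f(B)\le\dim A-\dim B\quad\text{for }B\subseteq A .
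\end{gather*}
We need the following form of the principal partition \cite{fujishige,hn}.

\begin{lem}\label{lem:pp}
Let $f$ be admissible. For every real $\theta$, the function $\theta\dim C-f(C)$ has a largest maximizer $C(\theta)$. The map $\theta\mapsto C(\theta)$ is increasing and right-continuous, with $C(\theta)=0$ for $\theta<0$ and $C(\theta)=E$ for $\theta\ge1$.

Let $b_1,\ldots,b_g$ be a basis of $E$ that contains a basis of every $C(\theta)$, and put $\lambda_t=\min\{\theta:b_t\in C(\theta)\}$. Then for every set $S$ of indices,
\begin{equation}\label{eq:pp}
f(\mathrm{span}\{b_t:t\in S\})\ge\sum_{t\in S}\lambda_t ,
\end{equation}
with equality when $S=\{t:\lambda_t\le\theta\}$ for some $\theta$.
\end{lem}
\begin{proof}
Write $\psi_\theta(C)=\theta\dim C-f(C)$. If $A$ maximizes $\psi_\theta$, $B$ maximizes $\psi_{\theta'}$ and $\theta\le\theta'$, then
\[
\psi_{\theta'}(A+B)-\psi_{\theta'}(B)\ge\psi_\theta(A)-\psi_\theta(A\cap B)\ge0 .
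\]
So $A+B$ maximizes $\psi_{\theta'}$. This gives a largest maximizer and its monotonicity. By continuity, both one-sided limits of $C(\cdot)$ at $\theta$ maximize $\psi_\theta$, which gives right-continuity. The values for $\theta<0$ and $\theta\ge1$ follow from admissibility.

Let $\theta_1<\cdots<\theta_m$ be the jumps, and put $C_i=C(\theta_i)$ and $C_0=0$. Both $C_{i-1}$ and $C_i$ maximize $\psi_{\theta_i}$. For a subspace $B$, let $B_i=B\cap C_i$. Then
\begin{align*}
f(B_i)-f(B_{i-1})&\ge f(B_i+C_{i-1})-f(C_{i-1})\\
&\ge\theta_i(\dim B_i-\dim B_{i-1}).
\end{align*}
Both steps are equalities when $B$ is one of $C_0,\ldots,C_m$. Summing over $i$ proves \eqref{eq:pp} and its equality case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\omega$ be uniform. For a link $e$, let $X_e$ be its packet, and let $Z_e$ be the message whose path under $\omega$ uses $e$. For a subspace $C\subseteq E$, write $CX_e$ for the values on $X_e$ of the functionals in $C$. Entropies are computed with $\omega$ fixed. Define
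\[
f_e(C)=\bE_\omega H(CX_e),\qquad f'_e(C)=\bE_\omega H(CX_e\mid Z_e).
\]
Both functions are admissible. Their difference $I_e(C)=\bE_\omega I(Z_e;CX_e)$ is increasing in $C$. Let $C_e(\theta)$ and $C'_e(\theta)$ be the subspaces given by Lemma \ref{lem:pp} for $f_e$ and $f'_e$. They do not depend on $\omega$.

Let $J_l(\theta)$ and $J'_l(\theta)$ be the averages of $I_e(C_e(\theta))$ and $I_e(C'_e(\theta))$ over the links of level $l$. We must bound $J_\Delta(\theta)$ for $\theta\ge1$.

\emph{Step 1: crossing a node.} Let $e$ be an input and $o$ an output of a node. Let $\varphi:E\to E$ compose a functional with the coding matrix from $e$ to $o$. Put $A=C'_o(\theta)$ and $C=C_e(\theta+1/k)$. We claim that
\begin{equation}\label{eq:incl}
\varphi A\subseteq C .
\end{equation}
Let $B=A\cap\varphi^{-1}C$, and let
\[
\delta=\dim A-\dim B=\dim(\varphi A+C)-\dim C .
\]
Suppose $\omega$ does not join $e$ to $o$. Then $Z_o$ and the other inputs of the node are jointly independent of $X_e$. Conditioning on those inputs gives
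\begin{align*}
H(AX_o\mid BX_o,Z_o)&\ge H\big((\varphi A)X_e\mid(\varphi B)X_e\big)\\
&\ge H\big((\varphi A)X_e\mid CX_e\big).
\end{align*}
The last entropy is at most $\delta$ for every $\omega$, and $\omega$ joins $e$ to $o$ with probability $1/k$. Therefore
\begin{align*}
f_e(\varphi A+C)-f_e(C)&\le f'_o(A)-f'_o(B)+\delta/k\\
&\le(\theta+1/k)\,\delta ,
\end{align*}
where the second step uses that $A$ is a maximizer. So $\varphi A+C$ is also a maximizer for $f_e$ at $\theta+1/k$. Since $C$ is the largest one, \eqref{eq:incl} follows.

Now suppose $\omega$ does join $e$ to $o$, so that $Z_o=Z_e$. By \eqref{eq:incl}, $AX_o$ is a function of $CX_e$ and the other inputs. Those inputs are independent of $(Z_e,X_e)$, so $I(Z_o;AX_o)\le I(Z_e;CX_e)$. The joined pairs form a bijection between consecutive levels. Summing over them and averaging over $\omega$ gives
\begin{equation}\label{eq:node}
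J'_l(\theta)\le J_{l-1}(\theta+1/k).
\end{equation}

\emph{Step 2: within a link.} Any two chains of subspaces of $E$ admit a basis of $E$ that contains a basis of every member of both. Choose one for the chains $C_e(\cdot)$ and $C'_e(\cdot)$. Let $\lambda_t$ and $\mu_t$ be the numbers that Lemma \ref{lem:pp} assigns to it for $f_e$ and $f'_e$, respectively.

Identify a set of indices with the span of its basis vectors, and put $S=\{t:\lambda_t\le\theta\}$ and $S'=\{t:\mu_t\le\theta'\}$. Monotonicity of $I_e$ and submodularity of $f_e$ give
\begin{align*}
I_e(S)-I_e(S')&\le I_e(S\cup S')-I_e(S')\\
&\le f_e(S)-f_e(S\cap S')\\
&\quad-f'_e(S\cup S')+f'_e(S').
\end{align*}
Apply \eqref{eq:pp} to the four terms, with equality for the first and last. We obtain
\begin{equation}\label{eq:link}
I_e(C_e(\theta))-I_e(C'_e(\theta'))\le\!\!\sum_{t:\,\lambda_t\le\theta,\ \mu_t>\theta'}\!\!(\lambda_t-\mu_t).
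\end{equation}

\emph{Step 3: random thresholds.} Let $\gamma=(1+\Delta/k)/(\Delta+1)^2$. Let $u$ be uniform on $(0,1)$, and set
\[
\theta_l=\frac{\gamma(l+1)^2}{u}-\frac lk,\qquad\theta'_l=\frac{\gamma l^2}{u}-\frac lk .
\]
Then $\theta_\Delta\ge1$ and $\theta'_l+1/k=\theta_{l-1}$. By \eqref{eq:node},
\begin{equation}\label{eq:tele}
J_\Delta(\theta_\Delta)\le J_0(\theta_0)+\sum_{l=1}^\Delta\big[J_l(\theta_l)-J'_l(\theta'_l)\big].
\end{equation}
We show that each of the $\Delta+1$ terms on the right has expectation at most $\gamma g$ over $u$.

At level $0$, we have $I_e(C_e(\theta_0))\le f_e(C_e(\theta_0))$. By Lemma \ref{lem:pp}, this is the sum of those $\lambda_t$ that are at most $\gamma/u$. A positive $\lambda_t$ is included with probability at most $\gamma/\lambda_t$, so each index contributes at most $\gamma$.

At level $l\ge1$, use \eqref{eq:link}. Only indices with $\lambda_t>\mu_t$ contribute positively. For such an index, put $x=\lambda_t+l/k$ and $w=\mu_t+l/k$, so that $x>w>0$. The index is included only if
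\[
\gamma l^2/w<u\le\gamma(l+1)^2/x .
\]
The Cauchy--Schwarz inequality gives
\[
\frac{(l+1)^2}{x}\le\frac{l^2}{w}+\frac1{x-w}.
\]
So the index is included with probability at most $\gamma/(\lambda_t-\mu_t)$, and it again contributes at most $\gamma$.

The left side of \eqref{eq:tele} is the required average for every $u$. It is therefore at most $(\Delta+1)\gamma g$, as claimed.
\end{proof}

\section{Results for a Shared Bottleneck}\label{sec:core}
On particular networks, Theorem \ref{thm:generic} gives much more than the worst-case guarantee. Consider $K$ unicast sessions. Each source has one link to a common node, this node has $r$ links to a second node, and the second node has one link to each destination. Take $g=1$. The transfer matrix is
\[
\mM=[m_{ij}]=\mU\mW ,
\]
where the $K\times r$ matrix $\mU=[u_{i\beta}]$ and the $r\times K$ matrix $\mW=[w_{\alpha j}]$ consist of the coding coefficients.

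Let $\rho$ be the largest common rate in $\cR_1$. The cut gives $\rho\le r/K$. Also $\rho\le1/2$, since in a generic scheme each destination receives an interfering signal at its full dimension. Activating $r$ sessions at a time and using \cite{cj} gives sum rate $r/2$. With enough sessions, this factor of two disappears.

\begin{thm}\label{thm:core}
Let $2\le r<K$ and $\kappa=\min(r,\lfloor\sqrt K\rfloor)$. Then $\rho\ge1/N$, where $N=\lceil(K+r-\kappa)/r\rceil$. Moreover,
\[
\rho=\min\Big(\frac12,\frac rK\Big)\iff\min(r,K-r)^2\le K .
\]
\end{thm}

One direction needs a fact about matrix completion. Its symmetric analogue is known in factor analysis \cite{btb}. Our proof adapts the stress-matrix method of \cite{connelly,sc}.

\begin{lem}\label{lem:complete}
If $(K-r)^2>K$, then the fields $F_1=\bF_p(m_{ij}:\text{all }i,j)$ and $F_0=\bF_p(m_{ij}:i\ne j)$ are equal.
\end{lem}
\begin{proof}
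Put $c=K-r$. Choose a $K\times c$ matrix $\mA$ with rows $\va_j$ and a $c\times K$ matrix $\mB$ with columns $\vb_j$, both of rank $c$ over $F_1$, such that $\mM\mA=0$ and $\mB\mM=0$. We use two properties:
\begin{itemize}
\item[(i)] the $c\times c$ matrices $\vb_j\va_j$ are linearly independent;
\item[(ii)] some invertible $\mS$ has $\va_j\mS\vb_j=0$ for all $j$.
\end{itemize}
Together they define a Zariski-open set of pairs $(\mA,\mB)$, because the solutions of the equations in (ii) form a vector bundle wherever (i) holds. The set is nonempty: rank-one traceless matrices span a space of dimension $c^2-1\ge K$, so we can take $\mS=\mI$. Every pair of full-rank matrices gives the kernels of some matrix of rank $r$. Hence (i) and (ii) hold for the generic matrix $\mM$.

Every derivation $\partial$ satisfies $\mB(\partial\mM)\mA=0$. If $\partial$ vanishes on $F_0$, then $\partial\mM$ is diagonal, and so it is zero by (i). Thus $F_1/F_0$ is finite and separable. Let $F_2$ be its Galois closure, and let $\mM'$ be a conjugate of $\mM$ over $F_0$. It suffices to show that $\mM'=\mM$.

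The matrix $\Sigma=\mA\mS\mB$ has zero diagonal, and $\mM'-\mM$ is diagonal. So every derivation of $F_2$ satisfies
\[
\tr(\Sigma\,\partial\mM')=\tr(\Sigma\,\partial\mM)=0 .
\]
For any $K\times K$ matrix $\mT$ over $\bF_p$, the rules $\partial\mU=\mT\mU$ and $\partial\mW=0$ induce a derivation of $F_1$ with $\partial\mM=\mT\mM$. Conjugating it and extending by separability gives a derivation of $F_2$ with $\partial\mM'=\mT\mM'$.

Hence $\tr(\mM'\Sigma\mT)=0$ for all $\mT$. So $\mM'\Sigma=0$, and thus $\mM'\mA=0$. The diagonal matrix $\mM'-\mM$ now annihilates $\mA$, which has no zero row by (i). Therefore $\mM'=\mM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
\emph{Rate $1/N$.} Consider the variety of tuples $(\mU_t,\mW_t)_{t=1}^N$ for which
\[
\sum_{t=1}^N\mU_t\mW_t\quad\text{is diagonal and invertible.}
\]
It is nonempty because $Nr\ge K$. View a tuple as a $K\times Nr$ matrix and an $Nr\times K$ matrix. Changes of basis in the middle space, together with row scalings of the first matrix, form a connected group that acts transitively. So the variety is irreducible.

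Its generic point gives an $(N;1,\ldots,1)$ scheme, in which the sources repeat their symbols and the destinations add what they receive. By Theorem \ref{thm:generic} and symmetry in $t$, it remains to show that the projection to $(\mU_1,\mW_1)$ is dominant.

A pair $(\mU_1,\mW_1)$ is in the image if $\Lambda^{-1}-\mU_1\mW_1$ has rank at most $(N-1)r$ for some invertible diagonal $\Lambda$. This matrix has the same nullity as $\mT=\mI_r-\mW_1\Lambda\mU_1$, and $(N-1)r\ge K-\kappa$. So it suffices that $\mT$ have nullity $\kappa$. Split $\mT$ into blocks, with $\mT_{11}$ of size $\kappa\times\kappa$. Where $\mT_{22}$ is invertible, the requirement is the system of $\kappa^2$ equations
\begin{equation}\label{eq:schur}
\mT_{11}-\mT_{12}\mT_{22}^{-1}\mT_{21}=0 ,
\end{equation}
with the second term absent if $\kappa=r$.

The $\kappa\times\kappa$ matrices have a basis of rank-one matrices with sum $\mI_\kappa$. Indeed, take an invertible $\mS$ with no zero entry, and expand $\mS\mS^{-1}$ into one term for each entry of $\mS$. Since $\kappa^2\le K$, we can make the products of column $j$ of $\mW_1$ with row $j$ of $\mU_1$ run through this basis, in the upper left block, with all other entries of $\mW_1$ and $\mU_1$ zero.

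With $\Lambda=\mI$, this point solves \eqref{eq:schur}, and the derivative of \eqref{eq:schur} with respect to $\Lambda$ is surjective there. By the Jacobian criterion, the projection of the solution set to $(\mU_1,\mW_1)$ is smooth at this point. Its image is therefore dense.

\emph{Meeting the upper bound.} Suppose $r\le K/2$ and $r^2\le K$. Any $r^2$ sessions achieve rate $1/r$ each by the bound just proved. Time sharing over these subsets gives $\rho=r/K$. Suppose instead that $r>K/2$ and $(K-r)^2\le K$. Then $\kappa\ge K-r$, so $N=2$ and $\rho=1/2$.

\emph{If $r^2>K$, then $\rho<r/K$.} Take a generic scheme with $n$ transmissions and $a=\sum_ja_j$ message symbols. Let $\mV_j$ be its $n\times a_j$ precoders and $\mG_j$ its $a_j\times n$ decoders. Let $\mE$ map all messages to the $rn$ symbols on the shared links, and let $\mG$ map these symbols to all decoder outputs. Then $\mG\mE=\mI_a$, so $\mQ=\mI_{rn}-\mE\mG$ has rank $rn-a$. For shared links $\alpha$ and $\beta$, its $n\times n$ block has entries
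\[
\mQ_{\alpha\beta}[t,t']=\delta_{\alpha\beta}\delta_{tt'}-\sum_{j=1}^K w^{(t)}_{\alpha j}\,(\mV_j\mG_j)[t,t']\,u^{(t')}_{j\beta}.
\]

Choose a set $\cP$ of $K+1$ pairs $(\alpha,\beta)$ that contains $(1,1)$. Let $c_{\alpha\beta}(\mW,\mU)$ be the signed maximal minors of the $(K+1)\times K$ matrix $[w_{\alpha j}u_{j\beta}]$, whose rows are indexed by $\cP$. They satisfy $\sum_{\cP}c_{\alpha\beta}w_{\alpha j}u_{j\beta}=0$ identically, for each $j$. Hence
\begin{equation}\label{eq:cert}
\sum_{(\alpha,\beta)\in\cP}c_{\alpha\beta}(\mW^{(t)},\mU^{(t')})\,\mQ_{\alpha\beta}[t,t']=\delta_{tt'}\,\phi(\vxi^{(t)}),
\end{equation}
where $\phi=\sum_{(\alpha,\alpha)\in\cP}c_{\alpha\alpha}$.

The polynomial $\phi$ is nonzero. It equals $\pm1$ when the $K$ matrices $[w_{\alpha j}u_{j\beta}]_{\alpha,\beta}$ are the matrix units at the pairs in $\cP\setminus\{(1,1)\}$. So the right side of \eqref{eq:cert} is an $n\times n$ matrix of rank $n$.

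Each minor is a signed sum of $K!$ products of a monomial in $\mW$ and a monomial in $\mU$. So the left side is a sum of $(K+1)!$ matrices, each a block of $\mQ$ multiplied on both sides by diagonal matrices. Thus $n\le(K+1)!\,(rn-a)$, which gives
\[
K\rho\le r-1/(K+1)!\,.
\]

\emph{If $(K-r)^2>K$, then $\rho<1/2$.} We use approximate alignment around cycles, as in \cite{lo}. Suppose there is a sequence of generic schemes with all rates tending to $1/2$. Let $\cV_j$ be the column span of the precoder of $S_j$, and let $\cW_i=\sum_{j\ne i}m_{ij}\cV_j$. Here $F=\bF_p(\vxi)$ acts diagonally, as in the proof of Theorem \ref{thm:generic}.

Write $\cV\approx\cV'$ if $\dim(\cV+\cV')-\dim(\cV\cap\cV')=o(n)$ along the sequence. This equivalence relation is preserved by sums and by multiplication by nonzero elements of $F$. Consequently,
\[
\Gamma=\{f\in F:f\cV_1\approx\cV_1\}\cup\{0\}
\]
is a subfield of $F$.

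Decoding requires $\dim\cW_i\le n-a_i$, so $m_{ij}\cV_j\approx\cW_i$ for $i\ne j$. The interference graph, which joins $S_j$ to $D_i$ for $i\ne j$, is connected because $K\ge3$. So there are nonzero $\nu_i,\chi_j\in F$, with $\chi_1=1$, such that $\cW_i\approx\nu_i\cV_1$ and $\cV_j\approx\chi_j\cV_1$. Then $\tilde m_{ij}=\nu_i^{-1}m_{ij}\chi_j$ lies in $\Gamma$ for $i\ne j$.

By Lemma \ref{lem:complete}, $m_{11}$ is a ratio of polynomials in the off-diagonal entries. The ideal of relations among the $m_{ij}$ is homogeneous in each row and each column. By passing to a homogeneous component, we may choose this formula so that it is preserved by row and column scalings. The same formula then expresses $\tilde m_{11}$ through the off-diagonal $\tilde m_{ij}$, so $\tilde m_{11}\in\Gamma$. This gives $m_{11}\cV_1\approx\cW_1$. But decoding requires $m_{11}\cV_1\cap\cW_1=0$, a contradiction.
\end{proof}

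For example, four sessions that share two randomly coded links approach rate $1/2$ each, whereas six sessions that share three links cannot do so with linear precoding.

\section{Conclusion}\label{sec:conclusion}
Keeping linear relays unaware of the demands costs a factor of exactly $\Delta+1$ in the worst case over acyclic networks of depth $\Delta$, measured against the best linear code in the same characteristic. Random coefficients with precoding attain this factor asymptotically, for arbitrary groupcast demands and mincuts. On a shared bottleneck of $r$ links, they lose nothing once there are $r^2$ unicast sessions.

Several questions remain. The networks in Theorem \ref{thm:converse} have size exponential in their depth, so the best guarantee as a function of network size is open. We also do not know the exact value of $\rho$ when $\min(r,K-r)^2>K$, or the shortest blocks that approach the rates of Theorem \ref{thm:main}.

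\end{document}
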